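Claude

*Autonomous unpublished manuscript*

UDC 519.7

# On lower bounds for NN classification learning on mistakes that hold in every metric

*Novikoff's theorem limits the perceptron to $\gamma^{-2}$ corrections on unit vectors separated with margin $\gamma$. We show that the nearest neighbor rule that stores its mistakes has no such guarantee, whatever metric is chosen before the classes are known. If $n$ objects are pairwise distinguished by a fraction $\delta$ of the admissible classifications, then for every symmetric distance some classification and some flow of objects force $n^\delta$ mistakes. For linearly separated classes in dimension at least $\gamma^{-2}$, this gives $2^{\lfloor\gamma^{-2}\rfloor/18}$ mistakes. For independent uniform objects on the Boolean cube, we prove a weaker, stretched exponential bound that also covers asymmetric distances and any fixed number of neighbors. In contrast, the nearest convex hull rule attains Novikoff's order after an embedding into a suitable non-Euclidean normed space.*

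**Keywords:** *nearest neighbor method, learning on mistakes, choice of metric, lower bounds, Novikoff's theorem.*

A. Novikoff [1] proved that the perceptron makes at most $\gamma^{-2}$ corrections on unit vectors that a hyperplane through the origin separates with margin $\gamma$. V.I. Norkin [2] gave an analog for the nearest neighbor (NN) rule that memorizes only misclassified objects. This rule is also known as the condensed NN rule [3] and as IB2 [4]. His bound holds for disjoint compact classes in a general metric space and is the size of an $\varepsilon$-net. For the usual metrics it is exponential in the dimension. But the metric is at the designer's disposal, so one may hope that a better metric would make the bound comparable to Novikoff's.

Earlier estimates concern a given metric. These include a bound through a perceptron in an auxiliary feature space [5], results for arbitrary sequences of objects [6, 7], and the analysis of irrelevant attributes [8]. A free choice of the similarity measure was studied for identification in the limit [9]. Limitations valid for all representations are known for linear classifiers [10, 11]. We know of no earlier superpolynomial lower bound for linearly separated classes that covers NN learning on mistakes in all metrics.

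This paper proves such bounds. It also proves a converse to the estimate of [2]: fast convergence in any metric implies the existence of small nets.

For the NN rule that memorizes everything, lower bounds are easy, since the neighbor of an object does not depend on the labels. In learning on mistakes the memory depends on the labels, and this can help a great deal. Take objects $(j,+)$ and $(j,-)$, labeled by their signs. Put the distance equal to $1$ between twins, $3/2$ within a class, and $2$ otherwise. The full-memory rule errs on at least half of the objects in every order. The rule that stores mistakes errs at most four times, on the first object of each class and on their twins. We show that this effect cannot be arranged for a rich family of classifications at once.

**Assumption 1.** The objects form a set $X$ with a real function $\mathrm{dist}(x,y)=\mathrm{dist}(y,x)$. No other property of the distance is required. A classification $h$ assigns a label to each object. A probability distribution $P$ is given on a finite family of classifications. The distance may depend on $P$, but not on the particular $h$.

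**Algorithm 1** (NN learning on mistakes).

*Step 0 (Start).* The memory is a finite collection $S_0$ of labeled points, empty unless stated otherwise.

*Step 1 (Comparison).* For the next object $x$ of the flow, find the memory elements nearest to $x$.

*Step 2 (Correction).* If the memory is empty, or some nearest element has a label other than $h(x)$, store $(x,h(x))$. As in [2], such a step is called *productive*. Return to Step 1.

Let $M(h)$ be the supremum of the number of productive steps over all flows, starting from empty memory.

**Theorem 1.** *Under Assumption 1, let $U\subseteq X$ consist of $n$ objects such that $P\{h(x)\ne h(y)\}\ge\delta$ for all distinct $x,y\in U$, where $0<\delta\le1$.*

*1. We have $\mathbf E\ln M(h)\ge\delta\ln n$. In particular, $M(h)\ge n^\delta$ for some $h$ of the family.*

*2. Let the labels be $\pm1$, and let $S_0$ be any fixed initial memory. Then for some $h$ of the family, either $h$ or $-h$ admits a flow with at least $n^\delta/2$ productive steps.*

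*In both statements, flows of distinct objects of $U$ suffice.*

**Remark 1.** The first inequality is exact. Let $X=U$ be a metric space, and let all labels be different with probability $\delta$ and all equal otherwise. Then $\mathbf E\ln M(h)=\delta\ln n$.

**Remark 2.** Assumption 1 covers distances computed after any feature map, any symmetric kernel similarity, and the weighted distances of [12] with weights fixed in advance. It also covers ties resolved by a fixed numbering $\nu$ of the points: add $\eta(\nu(x)+\nu(y))$ to the distance, with a small $\eta>0$. For two classes, the first two objects of the flow built for statement 1 have different labels. They can therefore serve as the initial representatives required in [2].

**Consequence 1** (converse to the net bound). *If $M(h)\le M$ for all $h$ of the family, then for every $\delta\in(0,1]$ the set $X$ has a $\delta$-net of at most $M^{1/\delta}$ elements in the pseudometric $P\{h(x)\ne h(y)\}$.*

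Indeed, Theorem 1 bounds the size of every $\delta$-separated set, and a maximal such set is a $\delta$-net.

**Proof of Theorem 1.** We build a random forest on $U$ without looking at the labels, and then extract a flow from it. The random merging used below is that of the local pivotal method of survey sampling [13].

*The forest.* Initially every $x\in U$ is *active* and has mass $s(x)=1$. Elements of $S_0$ are regarded as distinct from those of $U$. Call a pair *admissible* if it consists of two active objects, or of an active object and an element of $S_0$. While admissible pairs exist, take one with the smallest distance, resolving ties by a fixed rule, and proceed as follows.

* If the pair consists of active objects $x,y$, choose a survivor: $x$ with probability $s(x)/(s(x)+s(y))$, and $y$ otherwise. The survivor receives the mass $s(x)+s(y)$. The other object ceases to be active and becomes a *child* of the survivor.
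* If the pair consists of an active $x$ and of $z\in S_0$, then $x$ ceases to be active and becomes a *root* with *anchor* $z$. It keeps its mass.

If $S_0$ is empty, one active object remains at the end, and it becomes the only root. In every case the masses of the roots add up to $n$.

*The flow.* Fix $h$. Call a path in the forest *alternating* if the ends of each of its edges have different labels. Let $f_h(x)$ be the current number of descendants of $x$, including $x$, that are joined to $x$ by an alternating path.

Call a root *wrong* if it has no anchor or if its label differs from that of its anchor. Take all objects joined to wrong roots by alternating paths. Present them in the reverse of the order in which they ceased to be active.

We claim that every step is productive. When $x$ is presented, the memory contains only $S_0$ and objects that were still active when $x$ ceased to be active. At that moment, the pair formed by $x$ and its parent or anchor was a closest admissible pair. Hence no memory element is nearer to $x$ than this partner. The partner has a label different from $h(x)$. It is in the memory, because it either belongs to $S_0$ or was presented earlier and, by induction, stored. A root without an anchor is presented first, to an empty memory. This proves the claim.

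The flow has length $\sum f_h(r)$, summed over the wrong roots $r$.

*The length of the flow.* Draw $h$ from $P$, independently of the choices of survivors. Consider the sums
$$\Phi=\sum s(x)\ln f_h(x),\qquad \Psi=\sum s(x)\ln s(x)$$
over the active objects and the roots. Both start at zero, and neither changes when an object becomes a root.

Suppose that $x,y$ are merged. Write $a=s(x)$, $b=s(y)$, $u=f_h(x)$, $v=f_h(y)$. Then $\Psi$ increases by
$$g=(a+b)\ln(a+b)-a\ln a-b\ln b\ge0 .$$
If $h(x)=h(y)$, the survivor keeps its own value of $f_h$. The mean increment of $\Phi$ over the choice of the survivor is then
$$(a+b)\Big(\frac a{a+b}\ln u+\frac b{a+b}\ln v\Big)-a\ln u-b\ln v=0 .$$
If $h(x)\ne h(y)$, either survivor gets the value $u+v$. The increment of $\Phi$ is then
$$-a\ln\frac u{u+v}-b\ln\frac v{u+v}\ge g,$$
because $-a\ln p-b\ln(1-p)$ is smallest at $p=a/(a+b)$.

The pair $x,y$ and the number $g$ are determined by the earlier choices of survivors, which are independent of $h$. Given these choices, the second case has probability at least $\delta$. Summing over the steps, we obtain $\mathbf E\Phi\ge\delta\,\mathbf E\Psi$ at the end of the process.

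Let $F_h=\sum f_h(r)$, summed over all roots. By concavity of the logarithm,
$$\ln F_h\ge\sum_r\frac{s(r)}n\ln\frac{nf_h(r)}{s(r)}=\ln n+\frac{\Phi-\Psi}n .$$
Since $\Psi\le n\ln n$, it follows that
$$\mathbf E\ln F_h\ge\ln n-(1-\delta)\frac{\mathbf E\Psi}n\ge\delta\ln n .\tag{1}$$

If $S_0$ is empty, then $M(h)\ge F_h$ for every outcome, and (1) gives statement 1.

For statement 2, use (1) to fix a forest and an $h$ with $F_h\ge n^\delta$. We have $f_{-h}=f_h$, and every root is wrong for at least one of $h$ and $-h$. So one of the two flows has length at least $F_h/2$. ∎

**The case of linearly separated classes.**

**Assumption 2.** The objects are unit vectors of $\mathbf R^d$ with labels $\pm1$. The classes have *margin* $\gamma>0$, that is, for some unit vector $w$ all their objects satisfy $h(x)\langle w,x\rangle\ge\gamma$.

The next theorem also allows the metric to be learned. A *revision* takes place between two presentations. It replaces the distance by any symmetric function and the memory by any finite collection of labeled points, possibly artificial ones. The moment and the result of a revision may depend on all labeled objects seen so far.

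**Theorem 2.**

*1. For every symmetric distance on the cube $\{\pm d^{-1/2}\}^d$, there is a coordinate $i$ such that the classification $h(x)=\operatorname{sign}x(i)$, which has margin $d^{-1/2}$, satisfies $M(h)\ge2^{d/18}$.*

*2. Let a deterministic method follow Algorithm 1 with a symmetric distance on the unit sphere of $\mathbf R^d$, except for at most $r<d$ revisions. Then on some flow with margin $d^{-1/2}$ it makes at least $\frac12\,2^{\lfloor d/(r+1)\rfloor/18}$ productive steps.*

*3. Let $X$ consist of the normalized vectors of $\{-1,0,1\}^d$ with an odd number of nonzero entries. The $2^d$ classifications $h_w(x)=\operatorname{sign}\langle w,x\rangle$, $w\in\{-1,1\}^d$, have margin $1/d$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $d$ and every symmetric distance on $X$, at most $2^{\varepsilon d}$ of them satisfy $M(h_w)<2^{cd}$.*

**Remark 3.** In any metric on the cube, $M(h)\le2^d$, so statement 1 has the right order in the exponent. By statement 2, a mistake bound polynomial in $d$ requires at least of order $d/\ln d$ revisions. On the other hand, $d$ revisions suffice, since the perceptron is the Euclidean NN rule with two opposite prototypes revised after each mistake. Statement 3 shows that, for each distance, slow convergence occurs for nearly all classifications of that family.

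**Consequence 2.** *Let $0<\gamma\le1$ and $d\ge\lfloor\gamma^{-2}\rfloor$. For every symmetric distance on the unit sphere of $\mathbf R^d$, there is a flow with margin $\gamma$ on which Algorithm 1 makes at least $2^{\lfloor\gamma^{-2}\rfloor/18}$ productive steps.*

This is statement 1 applied to the first $\lfloor\gamma^{-2}\rfloor$ coordinates.

**Proof of Theorem 2.** Let $H$ be the binary entropy. We use the standard inequality $\sum_{j\le\alpha m}\binom mj\le2^{H(\alpha)m}$ for $\alpha\le1/2$. Let $U_m\subseteq\{-1,1\}^m$ be a maximal set whose points differ pairwise in at least $m/6$ coordinates (the Gilbert–Varshamov construction). The Hamming balls of radius $m/6$ around its points cover the cube, and $H(1/6)<2/3$. Hence $|U_m|\ge2^{m/3}$.

*1.* Apply Theorem 1 to the normalized set $U_d$, with a uniformly chosen coordinate $i$ and $\delta=1/6$.

*2.* Take $r+1$ disjoint blocks of $m=\lfloor d/(r+1)\rfloor$ coordinates. Phase 1 begins at the start, and phase $j+1$ begins after the $j$th revision. In phase $j$ we use a normalized copy of $U_m$ supported on block $j$.

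Apply statement 2 of Theorem 1 to the distance and memory in force at the beginning of phase $j$. It gives a signed basis vector $w_j$ of block $j$ and a flow, labeled by $\operatorname{sign}\langle w_j,x\rangle$, with at least $\frac12 2^{m/18}$ productive steps. Present this flow until it ends or a revision occurs. There are at most $r$ revisions, so some phase is completed.

Choose signed basis vectors $w_j$ arbitrarily in the unused blocks. The unit vector $(w_1+\dots+w_{r+1})/\sqrt{r+1}$ separates all presented objects with margin $(m(r+1))^{-1/2}\ge d^{-1/2}$.

*3.* Before normalization, $\langle w,x\rangle$ is an odd integer, and both vectors have length at most $\sqrt d$. This gives the margin $1/d$.

Choose $\alpha\in(0,1/2)$ with $H(\alpha)=\varepsilon$, and put $c=\alpha/13$. Suppose that the set $W$ of those $w$ with $M(h_w)<2^{cd}$ has more than $2^{\varepsilon d}$ elements. Sauer's lemma [14] states that a subset of $\{-1,1\}^d$ with more than $\sum_{j\le q}\binom dj$ elements realizes all sign patterns on some $q+1$ coordinates. So $W$ realizes all patterns on a set $I$ of odd size $m\ge\alpha d-1$. Choose one element of $W$ for each pattern, and let $P$ be uniform on the chosen elements. Let $U$ be a normalized copy of $U_m$ supported on $I$.

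Let two points of $U$ differ in $j\ge m/6$ coordinates. They get different labels with probability $\mathbf P\{|B|>|A|\}$, where $A$ and $B$ are independent sums of $m-j$ and $j$ random signs. If $m\to\infty$ and $j/m\to\beta\in[1/6,1]$, then by the central limit theorem this probability tends to $\frac2\pi\arcsin\sqrt\beta>\frac14$. By compactness of $[1/6,1]$, it is at least $1/4$ for all large $m$ and all such $j$.

Theorem 1 now gives $w\in W$ with $M(h_w)\ge2^{m/12}$. For large $d$ this is at least $2^{cd}$, a contradiction. ∎

**The case of random flows.**

The flows above are adapted to the distance, and the proof uses its symmetry. Both restrictions can be removed, and several neighbors allowed, at the price of a weaker bound.

**Assumption 3.** The objects $x_1,x_2,\dots$ are independent and uniform on $Q=\{-1,1\}^d$. The classification is $h_i(x)=x(i)$ for some $i$. For each $x\in Q$, a linear order on $Q$, called nearness to $x$, is fixed independently of $i$. The orders for different $x$ need not be related.

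**Algorithm 2** (general $k$-neighbor learning on mistakes).

*Step 0 (Start).* The memory is empty.

*Step 1 (Comparison).* List, in order, the $k$ stored objects nearest to $x_t$, or all stored objects if there are fewer than $k$.

*Step 2 (Answer).* Output a label given by any fixed function of this list and of the labeled objects $x_1,\dots,x_{t-1}$.

*Step 3 (Correction).* If the answer is wrong, store $x_t$ with its label. A correctly classified object may also be stored, by any rule based on the data seen so far. Nothing is deleted. Return to Step 1.

**Theorem 3.** *Under Assumption 3, let $p_{n,i}$ be the probability that Algorithm 2 errs on $x_n$ when the classification is $h_i$. Then for all $n\ge3$,*
$$\frac1d\sum_{i=1}^dp_{n,i}\ \ge\ \frac12-2\Big(\frac{k\ln^3n}{d}\Big)^{1/4}.$$

**Remark 4.** The theorem also holds for orders and rules chosen at random, independently of the flow and of $i$, by conditioning on that choice. Step 2 does not permit votes weighted by the numerical distances to $x_t$.

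**Consequence 3.** *If $\ln n\le(d/k)^{1/3}/16$, then for some $i$ the expected number of mistakes on the first $n$ objects is at least $(n-2)/4$.*

Indeed, the bound of Theorem 3 is at least $1/4$ at the steps $3,\dots,n$. The perceptron makes at most $d$ mistakes on the entire flow.

**Proof of Theorem 3.** Put $\ell=\ln n$ and $\varepsilon=(k\ell^3/d)^{1/2}$. The claimed bound is $1/2-2\sqrt\varepsilon$, so we may assume $\varepsilon<1/16$. Put $L=\lceil k\ell/\varepsilon\rceil$. Then
$$16<\frac{k\ell}\varepsilon\le L\le\frac{17}{16}\cdot\frac{k\ell}\varepsilon .\tag{2}$$

Run the algorithm for all $d$ classifications on the same flow. Attach independent tags, uniform on $[0,1]$, to the presentations, and use them to order equal objects. Let $\Lambda_t$ be the ordered list of the $\min(L,t-1)$ indices $s<t$ whose objects are nearest to $x_t$. This list is the same in all runs.

For $t\le L+1$, call every coordinate *determined* at time $t$. For $t>L+1$, call $i$ determined at time $t$ if run $i$ erred at $k$ or more of the times in $\Lambda_t$. In both cases the list used in Step 1 of run $i$ can be read from $\Lambda_t$. Thus the set of determined coordinates, and the answers in these runs, are functions of $\Lambda_t$ and the past. Let $m_t$ be the number of undetermined coordinates. We show that $\mathbf Em_n$ is small.

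*A recursion for $m_t$.* For $I\subseteq\{1,\dots,d\}$, let $c_t(I)$ and $e_t(I)$ count the correct and the wrong answers at time $t$ among the determined coordinates in $I$.

Given the past, there are at most $n^L$ possible lists $\Lambda_t$ for $t\le n$. Each fixed list prescribes a fixed set of determined coordinates and fixed answers on it. If these answers are compared with the uniform vector $x_t$, the quantity $(3/2)^{c}2^{-e}$ has mean $1$. Summing over the lists gives
$$\mathbf E\big[(3/2)^{c_t(I)}2^{-e_t(I)}\,\big|\,\text{past}\big]\le n^L .$$
Hence, for a fixed set $J\subseteq\{1,\dots,n\}$ of $L$ times, the product of these quantities over $J$ has mean at most $n^{L^2}$. There are at most $2^dn^L$ pairs $(I,J)$. By Markov's inequality, with probability at least $1-2^{-d}$,
$$\prod_{s\in J}(3/2)^{c_s(I)}2^{-e_s(I)}\le4^dn^{L^2+L}\quad\text{for all }I,J.\tag{3}$$

Assume (3), and let $L+1<t\le n$. Take for $J$ the times in $\Lambda_t$, and for $I$ the $m_t$ coordinates undetermined at time $t$. By the definitions,
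$$\sum_{s\in J}e_s(I)\le(k-1)d,\qquad\sum_{s\in J}\big(c_s(I)+e_s(I)\big)\ge Lm_t-\sum_{s\in J}m_s .$$
Since $(3/2)^c2^{-e}=(3/2)^{c+e}3^{-e}$, taking logarithms in (3) gives
$$\Big(Lm_t-\sum_{s\in J}m_s\Big)\ln\frac32\le kd\ln4+2L^2\ell .$$
Therefore
$$m_t\le\frac1L\sum_{s\in\Lambda_t}m_s+B,\qquad B=\frac{3.5\,kd}L+5L\ell .\tag{4}$$

*The depth of the recursion.* Put $D_t=0$ for $t\le L+1$, and $D_t=1+L^{-1}\sum_{s\in\Lambda_t}D_s$ otherwise. On the event (3), induction in (4) gives $m_n\le BD_n$.

We claim that $\mathbf ED_n\le\ell$, and may assume $n>L+1$. Expanding the recursion, $D_n$ is the sum of $L^{-j}$ over all chains $n=t_0>t_1>\dots>t_j>L+1$, $j\ge0$, with $t_{a+1}\in\Lambda_{t_a}$ for every $a<j$.

Fix such a sequence of times with $j\ge1$. All its membership conditions except the last are invariant under permutations of the tagged objects with indices below $t_{j-1}$. By exchangeability, given these conditions, the last one has probability $L/(t_{j-1}-1)$. By induction, the whole chain has probability $\prod_{a<j}L/(t_a-1)$.

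So $\mathbf ED_n$ is the mean number of states above $L+1$ visited by a walk that starts at $n$ and always jumps to a uniformly chosen smaller positive integer. This walk visits a state $s<n$ with probability $1/s$, since its first position in $\{1,\dots,s\}$ is uniform. Hence
$$\mathbf ED_n=1+\sum_{s=L+2}^{n-1}\frac1s\le\ell,$$
and $\mathbf Em_n\le B\ell+d2^{-d}\le B\ell+1$.

*The last step.* Condition on the past at time $n$ and fix a possible list. Half the number of its determined coordinates, minus the number of wrong answers on them, is a sum of at most $d$ independent symmetric terms $\pm1/2$. The standard sub-Gaussian estimate bounds the mean of the maximum of $N$ such sums by $\sqrt{(d/2)\ln N}$. Here $N\le n^L$, so
$$\frac1d\sum_ip_{n,i}\ge\frac12-\frac{B\ell+1}{2d}-\sqrt{\frac{L\ell}{2d}} .$$
By (2) and $1/d\le\varepsilon^2\le\varepsilon/16$, we have
$$\frac{B\ell+1}d\le\Big(3.5+\frac{85}{16}+\frac1{16}\Big)\varepsilon\le9\varepsilon,\qquad\frac{L\ell}{2d}\le\frac9{16}\varepsilon .$$
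Finally, $4.5\,\varepsilon+0.75\sqrt\varepsilon\le2\sqrt\varepsilon$ for $\varepsilon<1/16$. ∎

**The case of convex hulls.**

The second algorithm of [2] compares an object with the convex hulls of the stored groups. For this rule a change of representation does help, if a non-Euclidean norm is allowed. Let $\varphi$ map the objects into a normed space.

**Algorithm 3** (nearest convex hull learning on mistakes).

*Step 0 (Start).* Each of the groups $S_+,S_-$ contains one object of its class.

*Step 1 (Comparison).* For the next object $x$, find the distances from $\varphi(x)$ to the convex hulls of $\varphi(S_+)$ and $\varphi(S_-)$.

*Step 2 (Correction).* Unless the hull of its own class is strictly nearer, add $x$ to the group of its class. Return to Step 1.

**Theorem 4.** *There is a map $\varphi$ from the unit sphere of $\mathbf R^d$ into a space of bounded functions with the supremum norm, independent of the classes and of $\gamma$, such that under Assumption 2 Algorithm 3 stores at most $3\gamma^{-2}$ objects on every flow.*

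**Proof.** For a finite set $S$ of objects and $x\notin S$, put
$$K(x,S)=\sum_{s\in S}\big(2+\langle x,s\rangle\big),\qquad g(x,S)=1+\frac1{6(1+K(x,S))} .$$
Then $|S|\le K(x,S)\le3|S|$ and $1<g\le7/6$, and $g$ decreases as $S$ grows.

The coordinates of $\varphi$ are indexed by pairs $(z,T)$, where $T$ is a finite set of objects and $z\notin T$. Let $\varphi_{z,T}(x)$ equal $g(z,T)$ if $x=z$, equal $0$ if $x\in T$, and equal $1/2$ otherwise.

We claim that, for nonempty $S$ and $x\notin S$, the distance from $\varphi(x)$ to the hull of $\varphi(S)$ is exactly $g(x,S)$. The coordinate $(x,S)$ shows that it is at least $g(x,S)$. For the reverse inequality, compare $\varphi(x)$ with the mean of the vectors $\varphi(s)$, $s\in S$, in each coordinate $(z,T)$.

* Let $z=x$. The difference is $g(x,T)-|S\setminus T|/(2|S|)>0$. It is at most $g(x,S)$, because
$$g(x,T)-g(x,S)\le g(x,S\cap T)-g(x,S)\le\frac{K(x,S\setminus T)}{6K(x,S)}\le\frac{|S\setminus T|}{2|S|}.$$
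* Let $z\ne x$ and $S\ne\{z\}$. Both values lie in $[0,5/6]$, so they differ by less than $1$.
* Let $S=\{z\}$. If $x\notin T$, the values differ by at most $2/3$. If $x\in T$, they differ by $g(z,T)\le g(z,\{x\})=g(x,S)$.

This proves the claim.

A stored object never causes another correction. For a new object $x$, write $\tilde x=(x,\sqrt2)$, and let $v=\sum h(s)\tilde s$, summed over the stored objects. Then $\langle v,\tilde x\rangle=K(x,S_+)-K(x,S_-)$. By the claim, $x$ is stored exactly when $h(x)\langle v,\tilde x\rangle\le0$.

This is the perceptron rule, so Novikoff's argument [1] applies. Initially $\|v\|^2\le4$, and each correction increases $\|v\|^2$ by at most $\|\tilde x\|^2=3$. With $m$ stored objects,
$$m\gamma\le\langle v,(w,0)\rangle\le\|v\|\le\sqrt{3m},$$
and so $m\le3\gamma^{-2}$. ∎

Thus the two methods of [2] behave differently under a change of representation. The convex hull method reaches Novikoff's order in a suitable norm. The nearest neighbor method needs, in the worst case and in dimension at least $\gamma^{-2}$, a number of corrections exponential in $\gamma^{-2}$ for every symmetric distance. We have not determined whether the worst case for the best metric keeps growing exponentially with the dimension at a fixed margin, or whether the exponent $1/3$ in Consequence 3 can be improved.
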